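# Uniform Expansions of Optimal Size for Generalization under Implication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive learners usually generalize clauses under θ-subsumption, and so miss some generalizations under implication. Idestam-Almquist showed that every generalization of a non-tautological clause $D$ θ-subsumes some expansion of $D$, but his expansion depends on the generalization that is sought.

In this paper one clause is computed from $D$ and a bound $n\ge2$ alone. It is equivalent to $D$ and is θ-subsumed by all indirect roots of $D$ of order at most $n$. If $D$ has $m$ symbols, the clause has at most $(mn)^{(1+o(1))m(n-1)}$ literals as $m\to\infty$, uniformly in $n$. This is proved to be optimal in the worst case, including the constant in the exponent. We also determine the worst-case growth when the bound is placed on the number of clause instances or of or-introduced atoms. In particular, expansions of one fixed clause can be doubly exponential in the number of atoms even after all redundant literals are removed.

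## 1 Introduction

A learner that represents its hypotheses by clauses needs a way to generalize them. Under θ-subsumption, Plotkin's algorithm [12] gives a least general generalization of any finite set of clauses. Implication is the more natural order, and it differs from θ-subsumption for recursive clauses. Muggleton [9] described the difference in terms of roots of clauses.

Idestam-Almquist [6] connected the two orders by or-introduction. His completeness theorem [6, theorem 15] says that if $C$ implies a non-tautological clause $D$, then $C$ θ-subsumes the expansion $lgg_{\preceq}\{D\pm\Omega\}$ for some set of atoms $\Omega$. The expansion is equivalent to $D$. However, $\Omega$ is obtained from a derivation of $D$ from the unknown clause $C$, and the expansion is a generalization of $2^{|\Omega|}$ clauses. He asked whether an approximate computation could lower the cost.

Later work has partly removed the dependence on $C$. In [7] or-introduction is made to follow the tree of a derivation. It is also shown there that one expansion covers all generalizations whose proofs use only a given finite set $T$ of terms. Nienhuys-Cheng and de Wolf [11] showed that a least general generalization under implication exists, and is computable, if one of the given clauses is function-free and non-tautological. In general some restriction is necessary, since there are clauses for which no equivalent clause is θ-subsumed by all generalizations [10, 7]. To our knowledge, it has not been determined how large a clause must be to cover all roots up to a given order.

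We determine this size, and give a deterministic algorithm that attains it. Let $D$ be a non-empty, non-tautological clause with at most $m$ symbols. Consider the smallest clause that implies $D$ and is θ-subsumed by every generalization in a given class. The logarithm of its number of literals is, in the worst case, as follows.

| Generalizations covered | $D$ fixed | $m$ large, any $n\ge2$ |
|---|---|---|
| indirect roots of order at most $n$ | $\Theta(n\log n)$ | $(1+o(1))\,m(n-1)\log(mn)$ |
| those that need at most $n$ instances | $\Theta(n^2)$ | $\Theta(mn\log(mn)+n^2)$ |
| those that need at most $k$ or-introduced atoms | $2^{k\pm O(\sqrt k)}$ | |

The first row is our main result (theorems 13 and 16). It makes the completeness theorem of [6] uniform over all roots of bounded order, at a cost that is singly exponential. For fixed order, arity and term depth the algorithm runs in polynomial time. The lower bounds hold for arbitrary clauses, however they are computed, and so they also limit every approximation that remains sound and complete for the class.

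Section 2 fixes the terminology. Section 3 presents the algorithm and proves it sound and complete. Section 4 contains the lower bounds, and section 5 discusses related work and remaining questions.

## 2 Preliminaries

We work in first-order logic without equality. A clause is a finite set of literals, and $|C|$ is the number of literals in $C$. A clause is *proper* if it is neither empty nor a tautology. Logarithms are to base 2.

### 2.1 θ-subsumption and Implication

**Definition 1.** We write $C\preceq D$, and say that $C$ *θ-subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. We write $C\Rightarrow D$ if $D$ is true in all models of $C$, and $C\Leftrightarrow D$ if this holds in both directions. An *LGGθ* of a set of clauses is a clause that θ-subsumes all of them and is θ-subsumed by every clause that does so. It is denoted by $lgg_\preceq$. An *LGGI* is defined in the same way from $\Rightarrow$.

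The relation $\preceq$ is transitive, and $C\preceq D$ gives $C\Rightarrow D$. We use Plotkin's construction [12] of $lgg_\preceq\{G_1,\dots,G_\ell\}$. It has one literal for each tuple in $G_1\times\dots\times G_\ell$ whose members agree in sign and predicate. Working from the top, a symbol common to all members is kept, and a tuple of subterms without a common top symbol is replaced by a variable named after that tuple. Thus there are at most $|G_1|\cdots|G_\ell|$ literals.

**Lemma 2 (Gottlob [4]; see also [7, proposition 9]).** *If $C\Rightarrow D$ and $D$ is not a tautology, then the positive part of $C$ θ-subsumes the positive part of $D$, and likewise for the negative parts. In particular, every literal of $C$ has an instance in $D$.*

### 2.2 Roots and Other Bounded Generalizations

Let $P$ and $P'$ be clauses with no common variable. Let $\Gamma\subseteq P$ and $\Gamma'\subseteq P'$ be non-empty, and let $\gamma$ be a most general unifier (mgu) of the literals in $\Gamma$ and the complements of those in $\Gamma'$. Then $((P\setminus\Gamma)\cup(P'\setminus\Gamma'))\gamma$ is a *resolvent* of $P$ and $P'$. The step is *without factoring* if $|\Gamma|=|\Gamma'|=1$.

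**Definition 3.** The variants of $C$ are its *first powers*. A resolvent of an $i$th and a $j$th power is an $(i+j)$*th power*. If an $i$th power of $C$ with $i\le n$ θ-subsumes $D$, then $C$ is an *indirect root of $D$ of order at most $n$*.

In [6] the derivations are *linear*, meaning that $j=1$ in every step. We allow all trees, as in [7]. Our lower bound for roots will need only linear derivations without factoring.

A *sign assignment* of a finite set of atoms $\Omega$ contains exactly one of $A$ and $\neg A$ for each $A\in\Omega$, and nothing else. As in [6], $\{D\pm\Omega\}$ is the set of all clauses $D\cup\Sigma$ with $\Sigma$ a sign assignment of $\Omega$. When we speak of *propositional* implication, distinct atoms are read as distinct propositional letters, whether or not they are ground.

**Definition 4.** For a proper clause $D$ we define three classes of clauses.

1. $\mathrm{Root}_n(D)$ consists of the indirect roots of $D$ of order at most $n$.
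2. $\mathrm{Inst}_n(D)$ consists of the clauses $C$ such that some set of at most $n$ instances of $C$ propositionally implies $D$.
3. $\mathrm{Atom}_k(D)$ consists of the clauses $C$ such that $C\preceq lgg_\preceq\{D\pm\Omega\}$ for some $\Omega$ with $|\Omega|\le k$.

By Herbrand's theorem, with the variables of $D$ regarded as new constants, $C\Rightarrow D$ holds if and only if $C\in\mathrm{Inst}_n(D)$ for some $n$. To compare the classes we need the following fact.

**Lemma 5 (Tarsi; see [1]).** *A minimally unsatisfiable set of $\ell$ propositional clauses contains at most $\ell-1$ distinct letters.*

### 2.3 Complete Clauses and Their Size

A *position* in an atom is a sequence of argument numbers that leads from the predicate symbol to an occurrence of a symbol. The predicate symbol is at the empty position.

**Definition 6.** The *size* $m$ of a clause is its number of occurrences of predicate symbols, function symbols and variables. Constants count as function symbols. Its *width* $w$ is the number of distinct positions in its atoms.

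Both the width and the number of literals are at most $m$. The width is bounded whenever arities and term depth are bounded.

**Definition 7.** Let $\mathcal K$ be one of the classes of definition 4 for $D$. A clause $E$ is *$\mathcal K$-complete* if $E\Rightarrow D$ and $C\preceq E$ for every $C\in\mathcal K$. The least number of literals in such a clause is denoted by $\mu(\mathcal K)$.

Since $D\in\mathcal K$, every $\mathcal K$-complete clause is equivalent to $D$.

## 3 Uniform Expansion of Clauses

We first explain why finitely many choices of atoms suffice. We then give the algorithm, and finally prove its properties.

### 3.1 The Main Idea

Infinitely many atoms can be or-introduced, and the useful ones may contain terms that do not occur in $D$.

*Example 1.* The clauses $D=(p(f(a),a)\leftarrow p(a,f(a)))$ and $C=(p(f(x),y)\leftarrow p(z,x))$ are taken from [7], where it is noted that instantiating $C$ by the terms of $D$ does not suffice to prove $D$. Let $A=p(f(f(a)),a)$. Then
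$$C\{x/f(a),y/a,z/a\}\subseteq D\cup\{A\},\qquad C\{x/a,y/a,z/f(f(a))\}\subseteq D\cup\{\neg A\}.$$
The atom $A$ is described by the pattern $p(f(u),a)$ and the equation $u=f(a)$. Each non-variable symbol of the pattern occurs at the same position in $D$, and the equation identifies a subterm of the pattern with a subterm of $D$.

The example is typical. By lemma 2, a generalization of $D$ can inspect an atom only at positions that occur in $D$. It can demand certain symbols there, and through repeated variables it can demand that certain subterms are equal. For $k$ atoms there are finitely many systems of such demands, and we take a most general solution of each. Replacing the terms in a proof of fixed shape by a most general solution is a known method in proof theory [8]. Here lemma 2 makes the equations independent of $C$, although $C$ may be arbitrarily long.

### 3.2 Schemes and Test Tuples

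**Definition 8.** A *scheme* over $k$ letters is an unsatisfiable set $S$ of non-tautological propositional clauses over $P_1,\dots,P_k$. For a tuple of atoms $\bar A=(A_1,\dots,A_k)$ and $\Sigma\in S$, let $\Sigma(\bar A)$ be the result of replacing each $P_j$ by $A_j$. The atoms need not be distinct. We put
$$X(D,S,\bar A)=lgg_\preceq\{D\cup\Sigma(\bar A)\mid\Sigma\in S\}.$$

The *full scheme* consists of all $2^k$ sign assignments of the letters. A *tree scheme with $n$ leaves* is obtained from a binary tree with $n$ leaves, whose $n-1$ inner nodes are labelled $P_1,\dots,P_{n-1}$ in preorder. Each leaf contributes one clause. This clause contains $P_j$ if the path to the leaf turns left at $P_j$, and $\neg P_j$ if it turns right there. Full schemes correspond to the or-introduction of [6], and tree schemes to that of [7].

**Definition 9.** Let $D$ be a proper clause.

1. A *mark* is a pair $(\pi,f)$ such that some atom of $D$ has the predicate or function symbol $f$ at position $\pi$.
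2. A *template* is an atom with no repeated variable, in which every non-variable symbol forms a mark together with its position.
3. Let $T_1,\dots,T_k$ be templates that share no variables with each other or with $D$. A *node* is an occurrence of a symbol in $D$ or in some $T_j$, and $[\nu]$ is the term or atom rooted at the node $\nu$. A *plan* consists of the templates and a map $\rho$ from their nodes to the set of all nodes.
4. The equations of the plan are $[\nu]=[\rho(\nu)]$, where the variables of $D$ are treated as constants. If they have an mgu $\gamma$, then $(T_1\gamma,\dots,T_k\gamma)$ is a *test tuple*.

We let $\mathcal T_k(D)$ contain one test tuple for each solvable plan, where plans are taken up to renaming of the template variables.

The set $\mathcal T_k(D)$ is not empty, since the identity map gives a solvable plan.

**Algorithm 1** Uniform expansion

*Input:* a proper clause $D$ and a class $\mathcal K$, which is $\mathrm{Root}_n(D)$ or $\mathrm{Inst}_n(D)$ with $n\ge2$, or $\mathrm{Atom}_k(D)$ with $k\ge1$.

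*Output:* a $\mathcal K$-complete clause.

1. List the *admissible* schemes. For $\mathrm{Root}_n(D)$, put $k=n-1$ and take the tree schemes with $n$ leaves. For $\mathrm{Inst}_n(D)$, put $k=n-1$ and take the schemes over $k$ letters with at most $n$ clauses. For $\mathrm{Atom}_k(D)$, take the full scheme over $k$ letters.
2. Compute $\mathcal T_k(D)$.
3. Compute $X(D,S,\bar A)$ for each admissible $S$ and each $\bar A\in\mathcal T_k(D)$.
4. Rename these clauses apart and return their union.

### 3.3 Soundness and Uniform Completeness

The next two lemmas extend arguments of [6, 7] to schemes. Lemma 12 then removes the dependence on the generalization.

**Lemma 10 (Soundness).** *For every scheme $S$ and tuple $\bar A$ we have $X(D,S,\bar A)\Leftrightarrow D$. If a finite set of atoms $\Omega$ contains all entries of $\bar A$, then $X(D,S,\bar A)\preceq lgg_\preceq\{D\pm\Omega\}$.*

*Proof.* Write $X=X(D,S,\bar A)$. Since $D\subseteq D\cup\Sigma(\bar A)$ for all $\Sigma\in S$, we have $D\preceq X$. Conversely, a model of $X$ satisfies every $D\cup\Sigma(\bar A)$. Under any assignment to the variables some $\Sigma(\bar A)$ is false, because $S$ is unsatisfiable. So $D$ is true under that assignment.

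Let $\Delta$ be a sign assignment of $\Omega$. The valuation of $\Omega$ that falsifies $\Delta$ falsifies some $\Sigma(\bar A)$, and then $\Sigma(\bar A)\subseteq\Delta$. Hence $X\preceq D\cup\Delta$ for every $\Delta$, which proves the second claim. ∎

**Lemma 11 (Description by schemes).** *Let $\mathcal K$ be as in algorithm 1. Then $C\in\mathcal K$ if and only if $C\preceq X(D,S,\bar A)$ for some admissible scheme $S$ and some $k$-tuple of atoms $\bar A$.*

*Proof.* The right-hand side says that $C\preceq D\cup\Sigma(\bar A)$ for all $\Sigma\in S$.

*Roots.* Let $R$ be a resolvent of $P$ and $P'$, in the notation of section 2.2, and let $R\lambda\subseteq G$. With $\Gamma\gamma\lambda=\{L\}$ we have $P\preceq G\cup\{L\}$ and $P'\preceq G\cup\{\overline L\}$. Apply this repeatedly to the derivation of an $i$th power that θ-subsumes $D$. We obtain a tree with $i$ leaves and an atom at each inner node, such that for each leaf $C$ θ-subsumes $D$ together with the literals on its path. Splitting leaves by arbitrary atoms preserves this property and gives exactly $n$ leaves.

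Conversely, let $P\theta\subseteq G\cup\{A\}$ and $P'\theta\subseteq G\cup\{\neg A\}$, where $P$ and $P'$ have no common variable. Let $\Gamma$ consist of the literals of $P$ sent to $A$, and $\Gamma'$ of the literals of $P'$ sent to $\neg A$. If one of these sets is empty, then $P\preceq G$ or $P'\preceq G$. Otherwise they determine a resolvent, which θ-subsumes $G$ because $\theta$ factors through the mgu. Induction from the leaves of the tree gives an $i$th power of $C$, with $i\le n$, that θ-subsumes $D$.

*Instances.* Suppose that at most $n$ instances of $C$ propositionally imply $D$. Give the atoms of $D$ the values that make $D$ false. Discard the instances that become true or are tautologies, and delete the literals of $D$ from the others. The resulting set is unsatisfiable. By lemma 5, a minimally unsatisfiable subset has at most $n-1$ atoms. List them, and extend the list arbitrarily to a tuple $\bar A$ of length $n-1$. The subset then gives the required scheme. Conversely, instances $C\theta_\Sigma\subseteq D\cup\Sigma(\bar A)$, one for each $\Sigma\in S$, propositionally imply $D$.

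*Atoms.* Given $\Omega$, extend a list of its members to a $k$-tuple $\bar A$. For each $\Sigma$ in the full scheme, $\Sigma(\bar A)$ includes a sign assignment of $\Omega$. The converse follows from lemma 10. ∎

Lemmas 10 and 11 give $\mathrm{Root}_n(D)\subseteq\mathrm{Inst}_n(D)\subseteq\mathrm{Atom}_{n-1}(D)$. The complete binary tree of depth $k$ gives $\mathrm{Atom}_k(D)\subseteq\mathrm{Root}_{2^k}(D)$. So each of the three hierarchies exhausts the clauses that imply $D$.

For a clause of size $m$ and width $w$, put
$$\tau=\min\{2^m,(m+1)^w\},\qquad N_k=\bigl(\tau\,(m(k+1))^w\bigr)^k.$$

**Lemma 12 (Test tuples suffice).** *Let $D$ be proper. Then $|\mathcal T_k(D)|\le N_k$. For every scheme $S$ over $k$ letters and every $k$-tuple of atoms $\bar A$, there is $\bar A'\in\mathcal T_k(D)$ with $X(D,S,\bar A)\preceq X(D,S,\bar A')$.*

*Proof.* There are at most $m$ marks. A template is determined up to renaming by the marks it uses, and it uses at most one at each position. So there are at most $\tau$ templates. The argument positions directly below a mark are positions of $D$, so a template has at most $w$ nodes. The number of plans is therefore at most $\tau^k(m+kw)^{kw}\le N_k$.

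Put $C=X(D,S,\bar A)$. By lemmas 10 and 2, every non-variable symbol in a literal of $C$ forms a mark with its position. If the predicate of some $A_j$ does not occur in $D$, no literal of $C$ can be sent to $A_j$ or $\neg A_j$. We may then replace $A_j$ by an atom of $D$ and still have $C\preceq D\cup\Sigma(\bar A)$ for all $\Sigma\in S$. Assume this has been done.

*Choice of a plan.* In $A_j$, consider the outermost subterms that are variables or whose top symbols do not form marks with their positions. Replace each such occurrence by a new variable. This gives templates $\bar T=(T_1,\dots,T_k)$ and a substitution $\alpha$, acting only on the new variables, with $T_j\alpha=A_j$.

Call nodes $\nu,\nu'$ *equivalent* if $[\nu]\alpha=[\nu']\alpha$. Choose a representative of each class, taking a node of $D$ when the class contains one. Let $\rho$ send each template node to its representative. The equations of this plan are solved by $\alpha$. Let $\gamma$ be their mgu and $\bar A'=\bar T\gamma$. Equivalent nodes of $D$ carry identical expressions, so
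$$[\nu]\gamma=[\nu']\gamma\quad\text{whenever $\nu$ and $\nu'$ are equivalent.}\tag{1}$$

*Transfer of the subsumptions.* Fix $\Sigma\in S$ and $\theta$ with $C\theta\subseteq D\cup\Sigma(\bar A)$. For each $L\in C$ choose $L^\circ\in D\cup\Sigma(\bar T)$ with $L\theta=L^\circ\alpha$.

Every non-variable symbol of $L$ occurs at the same position in $L^\circ$. If $L^\circ\in D$, this holds because $L^\circ=L\theta$. Otherwise the atom of $L^\circ$ is some $T_j$. The symbol and all symbols above it form marks and occur at the same positions in $A_j$, so they were kept in $T_j$.

Consequently every occurrence of a variable $x$ in $L$ corresponds to a node $\nu$ of $L^\circ$, and $[\nu]\alpha=x\theta$. All nodes obtained from occurrences of $x$ in $C$ are thus equivalent. By (1) we may define $x\theta'=[\nu]\gamma$. Then $L\theta'=L^\circ\gamma\in D\cup\Sigma(\bar A')$ for every $L\in C$. Since $\Sigma$ was arbitrary, $C\preceq X(D,S,\bar A')$. ∎

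**Theorem 13 (Uniform completeness).** *Let $D$ be a proper clause of size $m$ and width $w$, and let $E$ be the output of algorithm 1 for the class $\mathcal K$.*

1. *$E\Leftrightarrow D$, and $C\preceq E$ for every $C\in\mathcal K$.*
2. *$E$ θ-subsumes every $\mathcal K$-complete clause.*
3. *$E$ has at most $B$ literals, where*
$$B=\begin{cases}4^{n-1}N_{n-1}(m+n)^n&\text{for }\mathrm{Root}_n(D),\\ 3^{n(n-1)}N_{n-1}(m+n)^n&\text{for }\mathrm{Inst}_n(D),\\ N_k\,(m+k)^{2^k}&\text{for }\mathrm{Atom}_k(D).\end{cases}$$
*It is computed in time $B$ times a polynomial in $m$ and $\log B$.*
4. *If $\Omega$ is the set of all atoms in the tuples of $\mathcal T_k(D)$, then $C\preceq lgg_\preceq\{D\pm\Omega\}$ for every $C\in\mathcal K$.*

*Proof.* A union of variable-disjoint clauses is equivalent to the disjunction of their universal closures. So $E\Leftrightarrow D$ by lemma 10. By lemmas 11 and 12, every $C\in\mathcal K$ θ-subsumes one of the clauses of step 3. This proves part 1 and, with lemma 10, part 4.

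Each clause of step 3 belongs to $\mathcal K$ by lemma 11, and so θ-subsumes any $\mathcal K$-complete clause. After renaming apart, the substitutions can be combined. This proves part 2.

There are at most $4^{n-1}$ binary trees with $n$ leaves, and at most $(3^{n-1})^n$ schemes with at most $n$ clauses over $n-1$ letters. Also $|X(D,S,\bar A)|\le(m+k)^{|S|}$. With lemma 12 these estimates give $|E|\le B$.

For the running time, store terms as graphs in which equal subterms are shared. Each plan is then solved in polynomial time. A candidate scheme is checked by trying $2^{n-1}\le(m+n)^n$ valuations. By lemmas 10 and 2, each literal produced by Plotkin's construction has at most $m$ symbols, so it is found in time polynomial in $m$, $k$ and $|S|$. Finally, $k$ and $|S|$ are at most $\log B$. ∎

Part 4 is the completeness theorem of [6] with one computable set $\Omega$ for the whole class. The size bound of part 3 applies to $E$, which serves the same purpose without forming $lgg_\preceq\{D\pm\Omega\}$.

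**Corollary 14 (Generalization of several clauses).** *Let $D_1,\dots,D_q$ be proper clauses and $n\ge2$. Let $G_n$ be the LGGθ of the outputs of algorithm 1 for the classes $\mathrm{Root}_n(D_i)$. Then $G_n$ implies every $D_i$, and is θ-subsumed by every common indirect root of order at most $n$. If the $D_i$ have an LGGI, then $G_n$ is an LGGI for all sufficiently large $n$. For fixed $n$ and $q$ and bounded width, $G_n$ is computable in polynomial time.*

*Proof.* The first claim follows from part 1 of theorem 13 and definition 1. If $H$ is an LGGI, then $G_n\Rightarrow H$. For large $n$ the clause $H$ lies in every $\mathrm{Root}_n(D_i)$, and then $H\preceq G_n$. For fixed $n$ and $w$, the bound $B$ is polynomial in $m$, since $\tau\le(m+1)^w$. Plotkin's construction on a fixed number of clauses takes polynomial time. ∎

## 4 Optimality

All our lower bounds rest on one observation. Let $E\Rightarrow D$, and let $M$ be a Herbrand interpretation, over the symbols of $D$ and $E$, in which $D$ is false. Then some ground instance $E\lambda$ is false in $M$. Whenever $C\theta\subseteq E$, the ground clause $C\theta\lambda$ is also false in $M$, with the same $\lambda$ for all $C$. We construct many generalizations whose false instances are forced to differ in one designated literal. These literals must have different images in $E$.

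### 4.1 Roots of Bounded Order

Let $h,r\ge1$. We use constants $0$ and $1$, unary function symbols $f_1,\dots,f_h$, a function symbol $g$ of arity $r+1$, and predicates $sw$ and $eq$. An $eq$-atom is written $eq(b;\bar u;\bar v)$, where $\bar u$ and $\bar v$ have length $h+1$. Define the ground definite clause
$$D_{h,r}=\bigl(eq(0;\bar0;\bar0)\leftarrow sw(0,1),\ sw(1,0),\ eq(0;\bar0;g(0,\dots,0),f_1(0),\dots,f_h(0))\bigr).$$
It is proper, and its size is $(2h+4)+6+(r+3h+5)=r+5h+15$.

**Lemma 15.** *For every $n\ge2$ there is a family of definite clauses, each with $n+1$ literals, with the following properties.*

1. *Each member belongs to $\mathrm{Root}_n(D_{h,r})$, by a linear derivation without factoring.*
2. *A clause that implies $D_{h,r}$ and is θ-subsumed by all members has at least $\bigl(h^{n-1}(n-1)!\bigr)^r$ literals.*

*Proof.* Let $\sigma$ assign to each pair $(t,j)$, with $1\le t<n$ and $1\le j\le r$, a pair
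$$\sigma(t,j)\in\{1,\dots,t\}\times\{1,\dots,h\}.$$
There are $\prod_{t=1}^{n-1}(ht)^r=(h^{n-1}(n-1)!)^r$ such maps.

Take variables $b,c,y_t,z_{t,a}$, for $1\le t<n$ and $1\le a\le h$, and a tuple $\bar v$ of $h+1$ further variables. Let $y_0$ stand for the constant $0$. Put
$$B^\sigma_t=eq\bigl(b;\ y_t,z_{t,1},\dots,z_{t,h};\ g(y_{t-1},z_{\sigma(t,1)},\dots,z_{\sigma(t,r)}),f_1(y_{t-1}),\dots,f_h(y_{t-1})\bigr),$$
$$C_\sigma=\bigl(eq(c;\bar v;\bar v)\leftarrow sw(b,c),\ B^\sigma_1,\dots,B^\sigma_{n-1}\bigr).$$
Read as equations between their two tuples, the atoms $B^\sigma_t$ have the unique solution $y_t=Y_t$, $z_{t,a}=Z_{t,a}$, where
$$Y_0=0,\qquad Z_{t,a}=f_a(Y_{t-1}),\qquad Y_t=g(Y_{t-1},Z_{\sigma(t,1)},\dots,Z_{\sigma(t,r)}).$$
The term $Y_{n-1}$ determines $\sigma$. Indeed, following first arguments recovers all the $Y_t$. These are distinct, so the $Z_{t,a}$ are distinct, and the other arguments of $Y_t$ identify the pairs $\sigma(t,j)$. Write $\bar U_t=(Y_t,Z_{t,1},\dots,Z_{t,h})$ and $A^\sigma_t=eq(1;\bar U_t;\bar U_t)$.

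*Part 1.* Substituting $b=1$, $c=0$, $\bar v=\bar0$ and the solution above gives the instance
$$eq(0;\bar0;\bar0)\leftarrow sw(1,0),\ A^\sigma_1,\dots,A^\sigma_{n-1}.$$
For each $t$, substituting $b=0$, $c=1$, $\bar v=\bar U_t$, and $0$ for all other variables gives the instance
$$A^\sigma_t\leftarrow sw(0,1),\ eq(0;\bar0;g(0,\dots,0),f_1(0),\dots,f_h(0)).$$
Resolving the first instance with these $n-1$ instances in turn yields $D_{h,r}$. The atoms $A^\sigma_t$ are distinct and do not occur in $D_{h,r}$. So each literal resolved upon is the image of a single literal, and the derivation lifts, as in lemma 11, to a linear derivation from $C_\sigma$ without factoring.

*Part 2.* Let $E\Rightarrow D_{h,r}$ and $C_\sigma\theta_\sigma\subseteq E$ for all $\sigma$. Let the true atoms of $M$ be the three body atoms of $D_{h,r}$ and all ground atoms $eq(1;\bar u;\bar u)$. Then $D_{h,r}$ is false in $M$, so some ground instance $E\lambda$ is false in $M$.

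Consider the false clause $C_\sigma\theta_\sigma\lambda$. Its $sw$-atom is true, so $(b,c)$ has the value $(0,1)$ or $(1,0)$. Its head is false, which excludes $c=1$. Thus $b=1$, and the truth of the remaining body atoms forces their two tuples to be equal. By uniqueness of the solution, $\neg A^\sigma_{n-1}\in E\lambda$. This literal determines $\sigma$. Since $|E|\ge|E\lambda|$, the bound follows. ∎

*Example 2.* The clause $D_{1,1}$ has four literals and size 21. By lemma 15, $\mu(\mathrm{Root}_n(D_{1,1}))\ge(n-1)!$. Theorem 13 gives $\mu(\mathrm{Root}_n(D))\le2^{O(n\log n)}$ for every fixed proper $D$. So $2^{\Theta(n\log n)}$ is the worst-case growth for a fixed clause.

**Theorem 16 (Optimal size for roots).** *For all sufficiently large $m$ and all $n\ge2$, the maximum of $\log\mu(\mathrm{Root}_n(D))$ over proper clauses $D$ of size at most $m$ is*
$$\Bigl(1\pm O\Bigl(\frac{\log\log m}{\log m}\Bigr)\Bigr)\,m(n-1)\log(mn),$$
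*with an absolute implied constant. Algorithm 1 attains the upper bound. The lower bound holds for ground definite clauses $D$ with four literals, even if only definite roots with $n+1$ literals and linear derivations without factoring have to be covered.*

*Proof.* In theorem 13 use $w\le m$ and $\tau\le2^m$. This gives
$$\log B\le(n-1)\bigl(2+m+m\log(mn)\bigr)+n\log(m+n).$$
Since $n\le2(n-1)$ and $m+n\le2mn$, this is at most $(1+O(1/\log m))\,m(n-1)\log(mn)$.

For the lower bound take $h=\lfloor m/\log m\rfloor$ and $r=m-5h-15$. For large $m$ both are positive, and $D_{h,r}$ has size $m$. We have $(n-1)!\ge((n-1)/e)^{n-1}\ge(n/6)^{n-1}$. So the logarithm of the bound in lemma 15 is at least $r(n-1)\log(hn/6)$. Finally, $r=(1-O(1/\log m))\,m$ and $\log(hn/6)=\log(mn)-O(\log\log m)$. ∎

### 4.2 Bounded Numbers of Instances and Atoms

For the other two classes we use the fixed proper clause
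$$D_*=\bigl(p(0,0,0)\leftarrow p(0,0,s(0)),\ nand(0,0,1),\ nand(0,1,1),\ nand(1,0,1),\ nand(1,1,0)\bigr).$$
The truth table in its body lets one clause behave like several. Devices of this kind are familiar from the study of single-rule programs [5].

**Definition 17.** A pair $(U,V)$ of disjoint subsets of $\{1,\dots,h\}$ defines the *cube* of all points of $\{0,1\}^h$ that are $1$ on $U$ and $0$ on $V$. A *labelled cover* is a set $F$ of triples $(U,V,\varepsilon)$, with *labels* $\varepsilon\in\{0,1\}$, whose cubes cover $\{0,1\}^h$. Let $F(a)$ be the set of labels of the cubes containing the point $a$. Two labelled covers $F,F'$ *conflict* if $F(a)\cap F'(a)=\emptyset$ for some $a$.

**Lemma 18.** *Let $h,r$ be positive integers with $h\le r^2$. There is a set $\Omega$ of $h+r+1$ ground atoms, and for each labelled cover $F$ of $\{0,1\}^h$ a clause $C_F$, with the following properties.*

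1. *$C_F\in\mathrm{Inst}_{|F|+r+1}(D_*)$ and $C_F\preceq lgg_\preceq\{D_*\pm\Omega\}$.*
2. *If $E\Rightarrow D_*$, and $C_F\preceq E$ for each of $K$ pairwise conflicting covers $F$, then $|E|\ge K$.*

*Proof.* Choose distinct pairs $(i_l,j_l)\in\{1,\dots,r\}^2$ for $1\le l\le h$. Let $\Omega$ consist of the atoms
$$J_i=p(1,s^i(0),s^i(0))\quad(1\le i\le r+1),\qquad Q_l=p(0,s^{i_l}(0),s^{j_l+1}(0))\quad(1\le l\le h).$$
For $1\le i\le r+1$, let $Num_i(b,x)$ be the list
$$p(b,u_1,s(0)),\ p(b,u_2,s(u_1)),\ \dots,\ p(b,u_i,s(u_{i-1})),$$
where $u_i$ is $x$ and the other $u_j$ are new variables at each use. We need two instances of it. If $b=0$ and all $u_j=0$, every atom becomes $p(0,0,s(0))$. If $b=1$ and $u_j=s^j(0)$, the atoms become $J_1,\dots,J_i$.

Take *control variables* $(c,b_1,\dots,b_h,b'_1,\dots,b'_h,o)$. Let $R_F\subseteq\{0,1\}^{2h+2}$ consist of the tuple $(1,0,\dots,0)$ and the tuples $(0,\chi_U,\chi_V,\varepsilon)$ for $(U,V,\varepsilon)\in F$, where $\chi$ denotes a characteristic vector.

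Choose a circuit of nand gates that tests membership in $R_F$. Write one $nand$-atom for each gate, with a variable for each wire and the constant $1$ for the output. For each control variable $u$, add an atom $nand(u,u,\hat u)$ with $\hat u$ new. Call the resulting list $\Gamma_F$. Values of the control variables extend to a substitution that sends $\Gamma_F$ into the body of $D_*$ if and only if they form a tuple of $R_F$.

The positive literals of $C_F$ are $p(c,v,v)$ and $p(0,x'_l,y'_l)$ for $1\le l\le h$. Its body consists of $\Gamma_F$ and, for each $l$,
$$p(0,x_l,s(y_l)),\quad Num_{i_l}(b_l,x_l),\quad Num_{j_l}(b_l,y_l),\quad Num_{i_l}(b'_l,x'_l),\quad Num_{j_l+1}(b'_l,y'_l).$$

*Part 1.* Instantiate the lists $Num$ in the two ways described. The control tuple $(1,0,\dots,0)$ with $v=s^i(0)$ gives an instance of $C_F$ included in $D_*\cup\{J_i\}$. The control tuple of $(U,V,\varepsilon)$ with $v=0$ gives an instance included in
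$$D_*\cup\{\neg J_1,\dots,\neg J_{r+1}\}\cup\{\neg Q_l\mid l\in U\}\cup\{Q_l\mid l\in V\}.$$
The clauses added to $D_*$ are jointly unsatisfiable, since the cubes cover $\{0,1\}^h$. So these $|F|+r+1$ instances propositionally imply $D_*$. The added clauses also define a scheme on the atoms of $\Omega$, and lemma 10 gives $C_F\preceq lgg_\preceq\{D_*\pm\Omega\}$.

*Part 2.* For $a\in\{0,1\}^h$, let the true atoms of $M_a$ be the body atoms of $D_*$, all ground atoms $p(1,t,t)$, and the $Q_l$ with $a_l=1$. Then $D_*$ is false in $M_a$.

Consider a ground instance of $C_F$ that is false in $M_a$. Its control tuple lies in $R_F$. Since $p(c,v,v)$ is false, $c=0$, so the tuple comes from some $(U,V,\varepsilon)\in F$. In $M_a$, the truth of $Num_i(1,x)$ forces $x=s^i(0)$. Hence for $l\in U$ the body atom $p(0,x_l,s(y_l))$ is $Q_l$, and $a_l=1$. For $l\in V$ the positive literal $p(0,x'_l,y'_l)$ is $Q_l$, and $a_l=0$. Thus $a$ lies in the cube $(U,V)$, and the value of $o$ belongs to $F(a)$.

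Now let $C_F\theta_F\subseteq E$ and $C_{F'}\theta_{F'}\subseteq E$, where $F(a)\cap F'(a)=\emptyset$. Choose a ground instance $E\lambda$ that is false in $M_a$. Then $o\theta_F\lambda\in F(a)$ and $o\theta_{F'}\lambda\in F'(a)$, so $o\theta_F\ne o\theta_{F'}$. The $K$ covers therefore give $K$ different literals $\neg nand(o,o,\hat o)\theta_F$ of $E$. ∎

**Theorem 19 (Optimal size for instances).** *For $n\ge18$ we have $\mu(\mathrm{Inst}_n(D_*))\ge2^{\lfloor n/6\rfloor^2}$, while $\mu(\mathrm{Inst}_n(D))\le2^{O(n^2)}$ for every fixed proper $D$. For all sufficiently large $m$ and all $n\ge2$, the maximum of $\log\mu(\mathrm{Inst}_n(D))$ over proper clauses of size at most $m$ is $\Theta(mn\log(mn)+n^2)$.*

*Proof.* Let $n\ge18$ and $d=\lfloor n/6\rfloor$. Take $h=3d$ and $r=d$, so that $h\le r^2$. Name the coordinates $\xi_i,\eta_i,\zeta_i$ for $1\le i\le d$. For each $G\subseteq\{1,\dots,d\}^2$, let $F_G$ consist of three groups of cubes.

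1. With label 1, for each $i$: the cube where $\eta_i=1$, and $\zeta_j=1$ for all $j$ with $(i,j)\in G$.
2. With label 0, for each $j$: the cube where $\zeta_j=0$, and $\eta_i=0$ for all $i$ with $(i,j)\notin G$.
3. With label 0: the cube where all $\eta_i=0$; the cubes $(\eta_i=1,\xi_i=0)$ for $i\le d$; and the cubes $(\xi_i=1,\xi_{i+1}=0)$ and $(\xi_i=1,\eta_{i+1}=1)$ for $i<d$.

Consider a point outside the third group, and let $i$ be least with $\eta_i=1$. Then $\xi_l=1$ for all $l\ge i$, so no other $\eta_l$ is $1$. If the point is not in the $i$th cube of the first group, then $\zeta_j=0$ for some $j$ with $(i,j)\in G$, and the point is in the $j$th cube of the second group. So $F_G$ is a labelled cover, and $|F_G|\le5d-1$.

For a pair $(i,j)$, let $a$ be the point where $\eta_l=1$ exactly for $l=i$, $\xi_l=1$ exactly for $l\ge i$, and $\zeta_l=0$ exactly for $l=j$. It lies in no cube of the third group. It lies in a cube of the first group exactly when $(i,j)\notin G$, and in a cube of the second exactly when $(i,j)\in G$. Hence the $2^{d^2}$ covers $F_G$ conflict pairwise. Since $|F_G|+r+1\le6d\le n$, lemma 18 gives the first lower bound.

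The upper bounds follow from theorem 13. The lower bound of order $mn\log(mn)$ follows from theorem 16 and $\mathrm{Root}_n(D)\subseteq\mathrm{Inst}_n(D)$. The larger of the two lower bounds is at least a constant times $mn\log(mn)+n^2$, where for $n<18$ the bound from theorem 16 suffices alone. ∎

**Theorem 20 (Size of the original expansions).** *For every $k\ge4$ there is a set $\Omega$ of $k$ ground atoms such that every clause $E$ with $lgg_\preceq\{D_*\pm\Omega\}\preceq E$ and $E\Rightarrow D_*$ has at least*
$$2^{2^{\,k-\lceil\sqrt k\rceil-1}}$$
*literals. The same bound holds for $\mu(\mathrm{Atom}_k(D_*))$. For every fixed proper $D$, $\log\mu(\mathrm{Atom}_k(D))=O(2^k\log k)$.*

*Proof.* Take $r=\lceil\sqrt k\rceil$ and $h=k-r-1$ in lemma 18. For each function $\varphi:\{0,1\}^h\to\{0,1\}$, cover $\{0,1\}^h$ by single points, giving the point $a$ the label $\varphi(a)$. These $2^{2^h}$ covers conflict pairwise. Their clauses all θ-subsume $lgg_\preceq\{D_*\pm\Omega\}$, and hence $E$, so lemma 18 applies. The second claim holds because this expansion belongs to $\mathrm{Atom}_k(D_*)$. The upper bound follows from theorem 13. ∎

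## 5 Concluding Remarks

We have shown how to compute, from a proper clause and a bound on the order, one equivalent clause that is θ-subsumed by all indirect roots within that bound. In the worst case, the logarithm of its number of literals is asymptotically the least possible. Using several clauses cannot improve this. If each clause of a finite set implies $D$, and each root θ-subsumes one of them, then their variable-disjoint union is complete. Our lower bounds therefore apply to the total number of literals in the set.

The closest earlier result is the existence of $T$-complete expansions [7]. Tree-shaped or-introduction comes from that paper, and Gottlob's lemma and variable-disjoint unions are used both there and in [11]. A $T$-complete expansion is relative to a supplied set of terms. Algorithm 1 finds the necessary terms itself, and its size bound is matched by a lower bound. Exponential size bounds are also known for conjunctive queries that fit given examples, which are closely related to LGGθs [2, 3]. Those bounds concern growing collections of examples under the homomorphism order. Ours concern a single clause, and hold for all clauses that logically imply it.

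The results also answer the question about complexity in [6], as far as explicit clauses that are sound and complete for our classes are concerned. For roots of order at most $n$, the generalization of $2^{n-1}$ clauses can be avoided, and a singly exponential computation suffices. For the original expansions it was suggested in [6] that removing redundant literals would keep the size under control. Theorem 20 shows that this fails in the worst case, since the reduced form of an expansion is one of the clauses $E$ to which that theorem applies.

We have not determined the constant in the exponent of theorem 19, or whether the term $\sqrt k$ in theorem 20 can be removed. Our lower bounds are also worst-case bounds, and it remains to find natural classes of recursive clauses whose complete clauses grow only polynomially with the order.
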